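\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\scrT}{\mathscr{T}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

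\begin{document}

\title{Superexponential Representation Complexity of Tensor Neural Networks for Low-Energy Fermions in Two and More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tensor neural network (TNN) writes a wave function of $N$ particles in $d$ dimensions as a sum of $p$ products of $dN$ univariate functions. Wang, Hu, and Liu proved that exact antisymmetry requires $p$ to be at least of order $2^N/\sqrt N$. We show that for $d\ge2$ and low energies the cost is superexponential, even for crude approximation. In the unit cube and for fixed $0<\theta<1/d$, the least kinetic energy of an antisymmetric function that has a fixed positive overlap with a TNN of $N^{\theta N}$ terms is $N^{3-2\theta+o(1)}$, whereas the ground-state energy is of order $N^{1+2/d}$. In the unit square, $N^{N/2+o(N)}$ terms are necessary and sufficient to approximate any antisymmetric function of kinetic energy $N^{2+o(1)}$ to a fixed relative error. In three dimensions, the ground states of large neutral atoms require at least $N^{N/3-o(N)}$ terms. Under a kinetic energy bound, we also determine how far a TNN of given rank can lower the exchange penalty used to impose antisymmetry in training. These results are asymptotic in $N$ and concern TNNs without explicit antisymmetrization. The lower bounds come from the action of the permutation group on each coordinate direction separately.
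\end{abstract}

\section{Introduction}

Tensor product functions (TPFs) reduce high-dimensional integrals to low-dimensional ones, at a cost governed by the number $p$ of terms \cite{BM}. Tensor neural networks (TNNs) \cite{WJX} parameterize the factors by neural networks. For $N$ electrons at positions $\rr_j=(r_{j1},\dots,r_{jd})$, the TNN ansatz of \cite{Liao} is
\begin{equation}\label{eq:tnn}
f(\rr_1,\dots,\rr_N)=\sum_{i=1}^p\prod_{j=1}^N\prod_{k=1}^d\psi_{ijk}(r_{jk}),
\end{equation}
and antisymmetry is encouraged by a penalty in the loss function. The practical question is how large $p$ must be before \eqref{eq:tnn} comes close to an electronic ground state.

Wang, Hu, and Liu \cite{WHL} showed that a nonzero antisymmetric function of this form has $p\ge\binom{N}{\lfloor N/2\rfloor}$. They merge the $d$ factors of each particle into one and then apply Derksen's bound on the rank of the determinant tensor \cite{Derksen}. They observe that the usual determinant-based constructions have about $N!$ terms, and they ask about the effect of errors in the antisymmetry. Derksen's bound has since been improved \cite{HJK}, but the improvement is still of size $e^{O(N)}$. The published upper bounds are close to the Bell number, which is $N^{N-o(N)}$ \cite{HGJ,JCK}. In a different direction, Zweig and Bruna \cite{ZB} used a flattening argument to prove an exponential lower bound on the number of Slater determinants needed to approximate a specially constructed function. None of these results takes the energy of the state into account.

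We show that the energy is decisive, and that the dominant cost is lost when the factors of a particle are merged. A function can be antisymmetric in one coordinate direction and constant in the others. In the unit cube, however, its kinetic energy is then at least of order $N^3$. To reach a lower energy, the function must distribute its antisymmetry over several directions. The variables of a single direction then transform under high-dimensional representations of the permutation group, and a short sum of products is nearly orthogonal to any such function.

Two ingredients of this argument are known. Pairing permutation symmetries of different variables to form an antisymmetric function is classical in the treatment of spin and space. The fact that permutation symmetry forces flat Schmidt coefficients on each irreducible representation underlies the entanglement concentration protocol of Matsumoto and Hayashi \cite{MH}. To obtain sharp exponents, we add a decomposition that splits off different directions for different groups of particles.

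\vskip 0.2cm
\textbf{Contributions.} Fix $d\ge2$ and let $N\to\infty$. The first three results allow any fixed number of spin states.
\begin{enumerate}
\item \emph{A sharp law relating rank and energy} (Theorem \ref{the:law}). In the unit cube, for $0<\theta<1/d$, the least kinetic energy of an antisymmetric function having a fixed positive overlap with a TNN of $N^{\theta N}$ terms is $N^{3-2\theta+o(1)}$. For $d=3$ this exceeds $N^{7/3}$, while the ground-state energy is of order $N^{5/3}$.
\item \emph{The complexity of every low-energy state} (Theorem \ref{the:every}). In the unit cube, approximating an antisymmetric function of kinetic energy $N^{1+2/d+o(1)}$ to a fixed relative error takes between $N^{N/d-o(N)}$ and $N^{(1-1/d)N+o(N)}$ terms. The bounds agree for $d=2$. If the coordinates of a particle are not separated, $N^{o(N)}$ terms suffice.
\item \emph{Coulomb systems} (Corollaries \ref{cor:atom} and \ref{cor:matter}). The lower bound $N^{N/3-o(N)}$ holds for the ground states of neutral atoms, with the full electron repulsion. It also holds for states of energy $O(N)$ of matter with bounded nuclear charges in a box of side at most $N^{2/3}$.
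\item \emph{The penalty method} (Theorem \ref{the:penalty}). We give a sharp bound on the exchange penalty. In particular, a TNN in the unit cube with $N^{o(N)}$ terms and kinetic energy at most $N^{3-\eps}$ has mean exchange expectation at least $-o(1)$. The value for an antisymmetric function is $-1$.
\end{enumerate}

\textbf{Organization.} Section \ref{sec:pre} collects definitions and facts about permutation groups. Section \ref{sec:main} proves the results above, and Section \ref{sec:conc} discusses their scope. Appendix \ref{app:det} proves an auxiliary estimate on the determinant tensor, which is used only for the upper bounds.

\vskip 0.2cm
\textbf{Notations.} We write $[N]=\{1,\dots,N\}$, and $\calS_M$ for the permutation group of a finite set $M$. Norms and inner products are those of $L^2$, and all projectors are orthogonal. For $\Psi\in H^1$ we call $T(\Psi):=\sum_j\norm{\nabla_{\rr_j}\Psi}^2$ the kinetic energy. The map $\scrT_{ij}$ exchanges $\rr_i$ and $\rr_j$. The integers $d\ge2$ and $q\ge1$ are fixed throughout. Sequences may be indexed by any infinite set of values of $N$.

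\section{Preliminaries}\label{sec:pre}

\subsection{Tensor Neural Networks and Overlap}

Let $I\subseteq\R$ be an interval and $\Omega=I^d$. The space $L^2(\Omega^N)$ is a tensor product of $dN$ copies of $L^2(I)$, one for each variable $r_{jk}$.

\begin{Def}[TNN rank and overlap]
For real $p\ge1$, let $\calN_p$ be the set of functions \eqref{eq:tnn} with at most $p$ terms and arbitrary $\psi_{ijk}\in L^2(I)$. The TNN rank of $f$ is the least number of terms in such a representation. For a unit vector $\Psi$, put
$$\omega_p(\Psi):=\sup\{|\inner{f,\Psi}|: f\in\calN_p,\ \norm f=1\}.$$
\end{Def}

Since $\calN_p$ is closed under scalar multiplication, $\operatorname{dist}(\Psi,\calN_p)^2=1-\omega_p(\Psi)^2$. The factors are arbitrary, so lower bounds for $\calN_p$ hold for all widths, depths, activation functions, and parameter values.

\subsection{Antisymmetric and Confined Functions}

We call $\Psi$ \emph{$q$-antisymmetric} if $[N]$ can be partitioned into at most $q$ classes such that $\Psi\circ\scrT_{ij}=-\Psi$ whenever $i\ne j$ lie in the same class. The case $q=1$ is ordinary antisymmetry. The case $q=2$ describes the spatial wave functions of electrons with spin. For a tuple $G=(G_1,\dots,G_q)$ of disjoint, possibly empty subsets of $[N]$, let $\scrA_G$ be the projector onto the functions that are antisymmetric within each $G_g$.

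Given subspaces $A_1,\dots,A_d\subseteq L^2(I)$, let $\Pi_j$ be the projector onto $A_1\otimes\dots\otimes A_d$ acting on particle $j$.

\begin{Def}[Confinement]\label{def:conf}
Let $0<\tau\le1/d$. A sequence of unit vectors $\Psi_N\in L^2(\Omega^N)$ is \emph{$\tau$-confined} if there are subspaces $A_1,\dots,A_d$, depending on $N$ and of dimension at most $N^{1-\tau+o(1)}$, such that
$$\sum_{j=1}^N\norm{(1-\Pi_j)\Psi_N}^2=o(N).$$
\end{Def}

The projectors $Q_M:=\prod_{j\in M}\Pi_j\prod_{j\notin M}(1-\Pi_j)$, $M\subseteq[N]$, are mutually orthogonal and sum to the identity. Moreover, $\sum_j(1-\Pi_j)=\sum_M(N-|M|)Q_M$. By Markov's inequality, a confined sequence satisfies
\begin{equation}\label{eq:markov}
\Big\lVert\Psi_N-\sum_{|M|\ge(1-\delta)N}Q_M\Psi_N\Big\rVert\to0\qquad\text{for every fixed }\delta>0.
\end{equation}
Confinement follows from bounds on position and kinetic energy.

\begin{lem}\label{lem:kin}
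Let $J\subseteq I$ be an interval of length $\ell$. Let each $A_k$ be spanned by the first $K$ Neumann eigenfunctions of $J$, extended by zero. Then every $\Psi\in H^1(\Omega^N)$ satisfies
$$\sum_j\norm{(1-\Pi_j)\Psi}^2\le\sum_j\norm{\mathbf 1_{\{\rr_j\notin J^d\}}\Psi}^2+\frac{\ell^2\,T(\Psi)}{\pi^2K^2}.$$
In particular, for $I=(0,1)$, unit vectors with $T(\Psi_N)\le N^{3-2\tau+o(1)}$ are $\tau$-confined.
\end{lem}
\begin{proof}
Restrict $\Psi$ to $\rr_j\in J^d$ and expand it in the Neumann basis of $J^d$. Each basis function outside $A_1\otimes\dots\otimes A_d$ has eigenvalue at least $(\pi K/\ell)^2$. These components therefore have squared norm at most $(\ell/\pi K)^2\norm{\nabla_{\rr_j}\Psi}^2$. Now sum over $j$. For the last claim, take $J=I$ and $K=1+\lceil\sqrt{T(\Psi_N)/N}\log N\rceil$.
\end{proof}

\subsection{Representations of the Permutation Group}

Let $[\lambda]$ be the irreducible representation of $\calS_{[n]}$ associated with a Young diagram $\lambda$ of $n$ boxes, and let $\dim\lambda$ be its dimension. The following facts come from the hook length formula, Schur--Weyl duality, the branching rule, the Littlewood--Richardson rule, and Frobenius' formula, respectively.

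\begin{prop}[\cite{FH}]\label{prop:rep}
Let $\lambda$ have $n$ boxes, row lengths $\lambda_i$, and column lengths $\lambda'_j$.
\begin{enumerate}
\item[(i)] If $\lambda$ has at most $u$ rows and at most $v$ columns, then $\dim\lambda\ge n!/(u+v)^n$.
\item[(ii)] $[\lambda]$ occurs in $(\C^u)^{\otimes n}$ if and only if $\lambda$ has at most $u$ rows.
\item[(iii)] For $C\subseteq[n]$, the restriction of $[\lambda]$ to $\calS_C$ involves only diagrams contained in $\lambda$.
\item[(iv)] If $\lambda$ is cut between two rows, or between two columns, into diagrams $\mu$ and $\nu$, then $[\mu]\otimes[\nu]$ occurs in the restriction of $[\lambda]$ to $\calS_S\times\calS_{[n]\setminus S}$ whenever $|S|=|\mu|$.
\item[(v)] The sum of all transpositions acts on $[\lambda]$ as $\sum_i\binom{\lambda_i}2-\sum_j\binom{\lambda'_j}2$.
\end{enumerate}
\end{prop}

We also use two elementary lemmas.

\begin{lem}\label{lem:avg}
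Let $\sigma$ be an irreducible representation of a subgroup $\Gamma\subseteq\calS_{[n]}$ that occurs in $[\lambda]$, and let $E$ be the projector onto its isotypic component. Then $\sum_{\pi\Gamma}\pi E\pi^{-1}\ge1$ on $[\lambda]$, where the sum runs over the left cosets of $\Gamma$.
\end{lem}
\begin{proof}
The sum commutes with $\calS_{[n]}$, so it is a scalar. Its trace is at least $[\calS_{[n]}:\Gamma]\dim\sigma$. This is the dimension of the representation induced from $\sigma$, which contains $[\lambda]$ by Frobenius reciprocity.
\end{proof}

\begin{lem}\label{lem:flat}
Let a finite group $\Gamma$ act unitarily on Hilbert spaces $X$ and $Y$. Suppose that $v\in X\otimes Y$ is fixed up to sign by each element acting on both factors. Suppose also that $v\in X'\otimes Y$, where $X'\subseteq X$ is an invariant subspace whose irreducible constituents all have dimension at least $D$. Then every $f=\sum_{i=1}^px_i\otimes y_i$ satisfies
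$$|\inner{f,v}|\le\sqrt{p/D}\,\norm f\norm v.$$
\end{lem}
\begin{proof}
The partial trace $\rho=\operatorname{Tr}_Y(vv^*)$ commutes with $\Gamma$, has range in $X'$, and has trace $\norm v^2$. Each nonzero eigenvalue thus has multiplicity at least $D$, and is at most $\norm v^2/D$. Let $R$ project onto the span of the $x_i$. Then $|\inner{f,v}|^2\le\norm f^2\norm{(R\otimes1)v}^2=\norm f^2\operatorname{Tr}(R\rho)\le\norm f^2\,p\norm v^2/D$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a non-asymptotic inequality in finite-dimensional spaces. We then apply it to confined functions, prove the upper bounds, and treat the penalty method.

\subsection{Overlap with Antisymmetric Functions in Finite-Dimensional Spaces}

Let $A_1,\dots,A_d$ have dimension at most $K$. For disjoint sets $G=(G_1,\dots,G_q)$ with union $M$, define the projector
$$P_G:=\scrA_G\prod_{j\in M}\Pi_j.$$

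\begin{The}\label{the:core}
Let $m=|M|$, and let $a\ge1$ be an integer such that $n:=m-qa^d\ge1$. Put $\kappa:=e\,q\,2^d(m/a+K)$. Then every $f\in\calN_p$ satisfies
$$\norm{P_Gf}^2\le p\;4^{dm}\Big(\frac\kappa n\Big)^n\norm f^2.$$
\end{The}
\begin{proof}
We may assume $n\ge\kappa$, since otherwise the claim is trivial. It suffices to bound $|\inner{f,\Phi}|$ for each unit vector $\Phi$ in the range of $P_G$. All operators below act on the range of $\prod_{j\in M}\Pi_j$.

For $\pi\in\calS_M$, let $U_k(\pi)$ permute the variables $r_{jk}$, $j\in M$, and leave all other variables in place. The actions $U_1,\dots,U_d$ commute with one another, and $\prod_kU_k(\pi)$ permutes the particles.

\vskip 0.2cm
\noindent\textbf{Step 1: Decomposition of $\Phi$.} For $S\subseteq M$, decompose the space under the action $U_k$ of $\calS_S$. Let $R_k^S$ project onto the isotypic components whose diagrams have at most $a$ rows. Let $W_k^S$ project onto those whose diagrams have at most $m/a$ columns. Both are the identity if $S$ is empty. Set
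$$Z_k:=\sum_{S\subseteq M}R_k^S\,W_k^{M\setminus S}.$$
Each summand is a projector, and $Z_k$ is the image under $U_k$ of a central element of the group algebra of $\calS_M$.

We claim that $Z_k\ge1$. Cut a diagram $\lambda$ with $m$ boxes after its $a$-th row. The upper part has at most $a$ rows. The lower part, which may be empty, has $\lambda_{a+1}\le m/a$ columns. Proposition \ref{prop:rep}(iv) and Lemma \ref{lem:avg} therefore give $Z_k\ge1$ on $[\lambda]$.

It follows that $Z:=Z_1\cdots Z_d\ge1$, and $Z$ commutes with the particle permutations in $\calS_M$. Thus $\Phi':=Z^{-1}\Phi$ lies in the range of $P_G$ and has norm at most one. Expanding $Z$ gives
\begin{equation}\label{eq:split}
\Phi=\sum_{\bS=(S_1,\dots,S_d)}v_{\bS},\qquad v_{\bS}:=\prod_{k=1}^dR_k^{S_k}W_k^{M\setminus S_k}\,\Phi'.
\end{equation}
There are $2^{dm}$ terms, each of norm at most one.

\vskip 0.2cm
\noindent\textbf{Step 2: Symmetry of one term.} Fix $\bS$ with $v:=v_{\bS}\ne0$. The sets $G_1,\dots,G_q,S_1,\dots,S_d$ divide $M$ into at most $q2^d$ nonempty cells. A permutation within a cell preserves every $S_k$, so it commutes with the projectors in \eqref{eq:split}. Hence $v$ is antisymmetric in the particles of each cell $C$. We distinguish two cases.

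\emph{Case I: $C\subseteq S_k$ for every $k$.} By Proposition \ref{prop:rep}(iii), under each action $U_k$ of $\calS_C$ the vector $v$ involves only diagrams with at most $a$ rows. Since $v$ is nonzero and antisymmetric in $C$, the sign representation occurs in $[\lambda^{(1)}]\otimes\dots\otimes[\lambda^{(d)}]$ for some such diagrams. By Proposition \ref{prop:rep}(ii), this tensor product embeds in $(\C^{a^d})^{\otimes|C|}$. The latter contains the sign representation only if $|C|\le a^d$. There is at most one cell of this kind in each $G_g$, so these cells contain at most $qa^d$ particles in total.

\emph{Case II: $C\cap S_k=\emptyset$ for some $k$.} Choose one such index $k(C)$. Under the action $U_{k(C)}$ of $\calS_C$, the vector $v$ involves only diagrams with at most $m/a$ columns, by Proposition \ref{prop:rep}(iii). They have at most $K$ rows, by (ii). By (i), their dimensions are at least $|C|!/(m/a+K)^{|C|}$.

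\vskip 0.2cm
\noindent\textbf{Step 3: Separation of the variables.} Let $\mathcal C$ be the set of cells in Case II, so that $m':=\sum_{C\in\mathcal C}|C|\ge n$. Let $X$ be the $L^2$ space of the variables $r_{j,k(C)}$ with $j\in C\in\mathcal C$, and let $Y$ be that of all other variables. The group $\Gamma=\prod_{C\in\mathcal C}\calS_C$ permutes each of these two sets of variables, and its joint action fixes $v$ up to sign. The irreducible representations of $\Gamma$ on $X$ that are involved in $v$ have dimension at least
$$D:=\prod_{C\in\mathcal C}\frac{|C|!}{(m/a+K)^{|C|}}\ge\frac{m'!}{\big(q2^d(m/a+K)\big)^{m'}}\ge\Big(\frac{m'}\kappa\Big)^{m'}\ge\Big(\frac n\kappa\Big)^n.$$
Here we used the multinomial bound $m'!/\prod_C|C|!\le(q2^d)^{m'}$, then $m'!\ge(m'/e)^{m'}$, and finally $m'\ge n\ge\kappa$.

Every term of $f$ is a product across $X\otimes Y$, whichever way the variables were divided. Lemma \ref{lem:flat} gives $|\inner{f,v}|\le\sqrt p\,(\kappa/n)^{n/2}\norm f$. Summing over the $2^{dm}$ terms in \eqref{eq:split} completes the proof.
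\end{proof}

\begin{cor}\label{cor:asym}
Fix $0<\tau\le1/d$ and $\gamma>0$, and suppose that $K\le N^{1-\tau+o(1)}$. Uniformly over all $G$ with $\sum_g|G_g|\ge\gamma N$, all $p$, and all unit vectors $f\in\calN_p$,
$$\norm{P_Gf}^2\le p\,N^{-\gamma\tau N+o(N)}.$$
\end{cor}
\begin{proof}
Take $a=\lfloor N^\tau/\log N\rfloor$. Since $d\tau\le1$, we have $a^d=o(N)$, and so $n\ge\gamma N-o(N)$. Also $\kappa/n\le N^{-\tau+o(1)}$ and $4^{dm}=N^{o(N)}$.
\end{proof}

\begin{remark}
For special states, Lemma \ref{lem:flat} alone gives a useful bound at finite $N$. Let $d=3$ and $\dim A_k=4$, and let $\Psi$ be the Slater determinant of $N=64$ particles that fills $A_1\otimes A_2\otimes A_3$. It transforms under $GL(A_1)$ by $\det^{16}$. By Schur--Weyl duality, its first coordinates transform under the rectangular diagram $(16,16,16,16)$, whose dimension is
$$D=\frac{12\cdot64!}{16!\,17!\,18!\,19!}\approx2.6\times10^{29}.$$
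Thus $\omega_p(\Psi)^2\le p/D$. For comparison, the bound of \cite{WHL} for exact representation is $\binom{64}{32}\approx1.8\times10^{18}$.
\end{remark}

\subsection{Representation Complexity of Confined Antisymmetric Functions}

\begin{The}\label{the:lower}
Let $0<\tau\le1/d$, and let $(\Psi_N)$ be a $\tau$-confined sequence of $q$-antisymmetric unit vectors. For every fixed $0\le\theta<\tau$,
$$\omega_{N^{\theta N}}(\Psi_N)\to0.$$
Consequently, approximating $\Psi_N$ with any fixed error $\eps<1$ requires TNN rank at least $N^{\tau N-o(N)}$.
\end{The}
\begin{proof}
Choose $\delta>0$ with $(1-\delta)\tau>\theta$. Let $G$ list the antisymmetry classes of $\Psi_N$, and write $G\cap M:=(G_1\cap M,\dots,G_q\cap M)$. The projector $Q_M$ commutes with permutations of the particles in $M$. Hence $Q_M\Psi_N$ lies in the range of $P_{G\cap M}$. By \eqref{eq:markov} and Corollary \ref{cor:asym}, uniformly over unit vectors $f\in\calN_{N^{\theta N}}$,
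$$|\inner{f,\Psi_N}|\le o(1)+\sum_{|M|\ge(1-\delta)N}\norm{P_{G\cap M}f}\le o(1)+2^NN^{(\theta-(1-\delta)\tau)N/2+o(N)}.$$
The right-hand side tends to zero.
\end{proof}

We now take $d=3$, $q=2$, and $I=\R$. The atomic Hamiltonian is
$$\scrH_{N,Z}:=\sum_{j=1}^N\Big(-\frac12\Delta_{\rr_j}-\frac Z{|\rr_j|}\Big)+\sum_{i<j}\frac1{|\rr_i-\rr_j|}.$$
Its ground-state energy $E(N,Z)$ is the infimum of $\inner{\Psi,\scrH_{N,Z}\Psi}$ over $2$-antisymmetric unit vectors in $H^1$. It is nonincreasing in $N$, with $E(0,Z)=0$. We use the theorem of Lieb and Simon \cite{LS}: for $0<t\le1$,
\begin{equation}\label{eq:TF}
Z^{-7/3}E(\lfloor tZ\rfloor,Z)\to e_{\mathrm{TF}}(t)\qquad(Z\to\infty),
\end{equation}
where the Thomas--Fermi energy $e_{\mathrm{TF}}$ is strictly decreasing on $(0,1]$.

\begin{cor}[Neutral atoms]\label{cor:atom}
Let $\Psi_N\in H^1(\R^{3N})$ be $2$-antisymmetric unit vectors with
$$\inner{\Psi_N,\scrH_{N,N}\Psi_N}\le E(N,N)+o(N^{7/3}).$$
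This includes the ground states. Then $\omega_{N^{\theta N}}(\Psi_N)\to0$ for every $0\le\theta<1/3$.
\end{cor}
\begin{proof}
We show that $(\Psi_N)$ is $1/3$-confined. The operator $-\frac14\Delta-N/|\rr|$ has negative eigenvalues $-N^2/i^2$ of multiplicity $i^2$, for $i\ge1$. The sum of the lowest $N$ of them is at least $-CN^{7/3}$. Dropping the repulsion and applying this bound to each spin class gives
$$\inner{\Psi_N,\scrH_{N,N}\Psi_N}\ge\tfrac14T(\Psi_N)-2CN^{7/3}.$$
As $E(N,N)\le0$, we obtain $T(\Psi_N)=O(N^{7/3})$.

Next, choose smooth real functions with $\chi^2+\tilde\chi^2=1$ such that $\chi=1$ for $|\rr|\le1$ and $\chi=0$ for $|\rr|\ge2$. Put $\Psi_{N,M}:=\prod_{j\in M}\chi(\rr_j)\prod_{j\notin M}\tilde\chi(\rr_j)\,\Psi_N$ and $w_M:=\norm{\Psi_{N,M}}^2$, so that $\sum_Mw_M=1$. The function $\Psi_{N,M}$ is $2$-antisymmetric in the particles of $M$. Each other particle lies at distance at least one from the nucleus and contributes at least $-N$ to the energy. The IMS localization formula therefore gives
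$$\inner{\Psi_N,\scrH_{N,N}\Psi_N}\ge\sum_M\inner{\Psi_{N,M},\scrH_{N,N}\Psi_{N,M}}-O(N)\ge\sum_Mw_ME(|M|,N)-O(N^2).$$
For fixed $t<1$, it follows that
$$\big(E(\lfloor tN\rfloor,N)-E(N,N)\big)\sum_{|M|\le tN}w_M\le o(N^{7/3}).$$
By \eqref{eq:TF}, the sum on the left tends to zero. Since $t<1$ is arbitrary,
$$\sum_j\norm{\tilde\chi(\rr_j)\Psi_N}^2=\sum_M(N-|M|)w_M=o(N).$$
Apply Lemma \ref{lem:kin} with $J=(-2,2)$ and $K=\lceil N^{2/3}\log N\rceil$. Both terms on its right-hand side are $o(N)$, so Theorem \ref{the:lower} applies with $\tau=1/3$.
\end{proof}

\begin{cor}[Bulk matter]\label{cor:matter}
Consider $N$ electrons in a cube $(0,\ell)^3$ with $\ell\le N^{2/3}$ and Dirichlet boundary conditions, together with at most $N$ fixed nuclei of uniformly bounded charge. Let $\Psi_N$ be $2$-antisymmetric unit vectors whose total energy, including the repulsion between nuclei, is at most $C_0N$ for a constant $C_0$. Then $\omega_{N^{\theta N}}(\Psi_N)\to0$ for every $0\le\theta<1/3$.
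\end{cor}
\begin{proof}
Let $V$ be the total Coulomb potential, so that the energy is $\frac12T(\Psi_N)+\inner{\Psi_N,V\Psi_N}$. Stability of matter \cite{LSe} states that $\frac14T(\Psi_N)+\inner{\Psi_N,V\Psi_N}\ge-CN$, where $C$ depends only on the bound on the charges. Hence $T(\Psi_N)=O(N)$. Lemma \ref{lem:kin} with $J=(0,\ell)$ and $K=\lceil N^{2/3}\log N\rceil$ gives $1/3$-confinement.
\end{proof}

\subsection{Upper Bounds and the Relation between Rank and Energy}

In this subsection $I=(0,1)$. Let $\varphi_{\bk}$, $\bk\in\{0,1,\dots\}^d$, be the normalized products $\prod_l\cos(\pi k_lr_l)$. They form an orthonormal basis of $L^2(\Omega)$ and have kinetic energies $\pi^2|\bk|^2$.

We need the canonical polyadic (CP) rank of the determinant tensor
$$\bE_n:=\sum_{\pi\in\calS_{[n]}}\operatorname{sgn}(\pi)\,e_{\pi(1)}\otimes\dots\otimes e_{\pi(n)},$$
that is, the least number of simple tensors that sum to it, to be $n^{o(n)}$. The bounds of \cite{HGJ,JCK} are too weak for this purpose. The following estimate, which we have not optimized, is proved in Appendix \ref{app:det}.

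\begin{lem}\label{lem:det}
There is an absolute constant $c$ such that the CP rank of $\bE_n$ over $\C$ is at most $2^{cn\sqrt{\log_2n}}$ for all $n\ge1$.
\end{lem}

\begin{lem}\label{lem:slater}
Let $\Phi$ be a product of Slater determinants of orbitals $\varphi_{\bk}$ on disjoint sets of particles whose union is $[N]$. For each term $\prod_j\varphi_{\bk_j}(\rr_j)$ in its expansion, record the array $(k_{jl})_{j\le N,\,l<d}$. If at most $B$ different arrays occur, then $\Phi$ has TNN rank at most $B\,2^{cN\sqrt{\log_2N}}$.
\end{lem}
\begin{proof}
Collect the terms with a given array. They share the same product function of the first $d-1$ coordinates. They differ exactly by permutations among particles that belong to the same determinant and have the same first $d-1$ indices. Their sum is therefore, up to a scalar, this product function times a product of one-dimensional Slater determinants in the last coordinates. The sizes of these determinants add up to $N$. Apply Lemma \ref{lem:det} to each of them.
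\end{proof}

For $\theta>0$ and $0<\eta\le1$, define
$$\calE_N(\theta,\eta):=\inf\big\{T(\Psi):\Psi\in H^1\text{ is $q$-antisymmetric},\ \norm\Psi=1,\ \omega_{N^{\theta N}}(\Psi)\ge\eta\big\}.$$
Without the overlap constraint, the infimum is obtained by filling the lowest orbitals and is $\Theta(N^{1+2/d})$.

\begin{The}\label{the:law}
For fixed $0<\theta<1/d$ and $0<\eta\le1$,
$$\calE_N(\theta,\eta)=N^{3-2\theta+o(1)}.$$
The upper bound is achieved by exactly antisymmetric TNNs. For $d=2$ and $\theta\ge1/2$, one has $\calE_N(\theta,\eta)=N^{2+o(1)}$.
\end{The}
\begin{proof}
Let $\theta<\tau\le1/d$. Suppose that $\calE_N(\theta,\eta)<N^{3-2\tau}$ for infinitely many $N$. By Lemma \ref{lem:kin}, there is then a $\tau$-confined sequence of $q$-antisymmetric functions with overlap at least $\eta$. This contradicts Theorem \ref{the:lower}. Letting $\tau\downarrow\theta$ proves the lower bound.

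For the upper bound, let $0<\theta'<\theta$ and $u=\lceil N^{\theta'}\rceil$. Take the normalized Slater determinant of any $N$ of the orbitals
\begin{equation}\label{eq:slab}
\varphi_{(k_1,0,\dots,0,k_d)},\qquad0\le k_1<u,\quad0\le k_d<\lceil N/u\rceil.
\end{equation}
Its kinetic energy is at most $\pi^2N(u^2+N^2/u^2)$, which is $O(N^{3-2\theta'})$ because $\theta'<1/2$. By Lemma \ref{lem:slater} with $B=u^N$, its TNN rank is at most $N^{\theta'N+o(N)}\le N^{\theta N}$ for large $N$. Now let $\theta'\uparrow\theta$.

The last claim follows because $\calE_N$ is nonincreasing in $\theta$ and is bounded below by the ground-state energy.
\end{proof}

\begin{The}\label{the:every}
Fix $0<\eps<1$. Let $\Psi_N$ be $q$-antisymmetric unit vectors with $T(\Psi_N)\le N^{1+2/d+o(1)}$, and let $p_N$ be the least integer $p$ with $\operatorname{dist}(\Psi_N,\calN_p)\le\eps$. Then
$$N^{N/d-o(N)}\le p_N\le N^{(1-1/d)N+o(N)}.$$
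In particular, $p_N=N^{N/2+o(N)}$ for $d=2$. Moreover, $\Psi_N$ is within $\eps$ of a sum of $N^{o(N)}$ products $\prod_j\psi_j(\rr_j)$ with $\psi_j\in L^2(\Omega)$.
\end{The}
\begin{proof}
Since $d\ge2$, we have $1+2/d\le3-2/d$. The sequence is thus $1/d$-confined by Lemma \ref{lem:kin}, and Theorem \ref{the:lower} gives the lower bound.

Put $\Lambda:=1+\eps^{-1}\sqrt{T(\Psi_N)/N}\le N^{1/d+o(1)}$. Expand $\Psi_N$ in the functions $\prod_j\varphi_{\bk_j}(\rr_j)$ and keep the terms with $\sum_j|\bk_j|^2\le N\Lambda^2$. The squared error is at most $T(\Psi_N)/(\pi^2N\Lambda^2)\le\eps^2$. For an integer $s\ge1$, the number of points of $\{0,1,\dots\}^{sN}$ with squared length at most $N\Lambda^2$ is at most
\begin{equation}\label{eq:count}
e^N\Big(\sum_{k\ge0}e^{-k^2/\Lambda^2}\Big)^{sN}\le e^N(1+\Lambda)^{sN}.
\end{equation}

The truncated function is antisymmetric in the same classes $G_g$ as $\Psi_N$. It is therefore a linear combination of products of Slater determinants, one determinant for each class. Each such product accounts for $\prod_g|G_g|!\ge N!/q^N$ of the retained terms. By \eqref{eq:count} with $s=d$, the number of products is at most
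$$\frac{(eq)^N(1+\Lambda)^{dN}}{N!}\le N^{o(N)}.$$
By Lemma \ref{lem:slater} and \eqref{eq:count} with $s=d-1$, each product has TNN rank at most $N^{(1-1/d)N+o(N)}$. This proves the upper bound on $p_N$. For the last claim, apply Lemma \ref{lem:det} directly to the Slater determinants.
\end{proof}

The last claim shows that the superexponential lower bounds cannot be obtained after merging the $d$ factors of each particle, as is done in \cite{WHL}.

\subsection{Limits of the Exchange Penalty}

A trained TNN need not be close to any antisymmetric function. The loss function of \cite{Liao}, in the spinless form used in \cite{WHL}, adds to the energy a positive multiple of the mean exchange expectation
$$s(f):=\binom N2^{-1}\sum_{i<j}\inner{f,f\circ\scrT_{ij}},\qquad\norm f=1.$$
This number lies in $[-1,1]$ and equals $-1$ exactly when $f$ is antisymmetric. A single product of orthonormal orbitals already has $s(f)=0$.

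\begin{The}\label{the:penalty}
Let $0\le\theta<\tau\le1/d$, and let $f_N\in\calN_{N^{\theta N}}$ be a $\tau$-confined sequence of unit vectors. Then
$$\liminf_{N\to\infty}s(f_N)\ge-(\theta/\tau)^2.$$
The constant is optimal, even among functions on the unit cube with $T(f_N)=O(N^{3-2\tau})$.
\end{The}
\begin{proof}
Fix $\gamma\in(\theta/\tau,1)$ and an arbitrary integer $q\ge1$. Decompose $L^2(\Omega^N)$ under the particle permutations. Let $F$ project onto the isotypic components with $\lambda'_1+\dots+\lambda'_q\ge\gamma N$. We first show that $\norm{Ff_N}\to0$.

For such a diagram, remove the first $q$ columns one at a time. Proposition \ref{prop:rep}(iv) shows that $[\lambda]$ contains an irreducible representation of
$$\calS_{G_1}\times\dots\times\calS_{G_q}\times\calS_{[N]\setminus\bigcup_gG_g},\qquad|G_g|=\lambda'_g,$$
on which each $\calS_{G_g}$ acts by the sign. Lemma \ref{lem:avg} gives $F\le\sum_G\scrA_G$, where the sum runs over the at most $(q+1)^N$ tuples of disjoint sets with total size at least $\gamma N$.

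Choose $\delta>0$ with $(\gamma-\delta)\tau>\theta$, and let $|M|\ge(1-\delta)N$. Since $\scrA_G=\scrA_G\scrA_{G\cap M}$ and $\scrA_{G\cap M}$ commutes with $Q_M$, we have $\scrA_GQ_M=\scrA_GQ_MP_{G\cap M}$. The tuple $G\cap M$ has total size at least $(\gamma-\delta)N$. Corollary \ref{cor:asym} yields
$$\norm{FQ_Mf_N}^2\le\sum_G\norm{P_{G\cap M}f_N}^2\le N^{(\theta-(\gamma-\delta)\tau)N+o(N)}.$$
Taking square roots, summing over $M$, and using \eqref{eq:markov}, we obtain $\norm{Ff_N}\to0$.

Every remaining diagram satisfies $\sum_j(\lambda'_j)^2\le\gamma^2N^2+N^2/q$, because $\lambda'_j\le N/q$ for $j>q$. Proposition \ref{prop:rep}(v) now gives $\liminf s(f_N)\ge-\gamma^2-1/q$. Let $q\to\infty$ and $\gamma\downarrow\theta/\tau$.

For optimality, let $0<\gamma<\theta/\tau$, or $\gamma=0$ if $\theta=0$. Put $\lfloor\gamma N\rfloor$ particles in a Slater determinant of orbitals \eqref{eq:slab} with $u=\lceil N^\tau\rceil$. Distribute the other particles as evenly as possible, in a single product, over the orbitals $\varphi_{(u,0,\dots,0,k)}$ with $0\le k<\lceil\log N\rceil$. The kinetic energy is $O(N^{3-2\tau})$. The TNN rank is one if $\gamma=0$, and otherwise at most $N^{\gamma\tau N+o(N)}\le N^{\theta N}$ for large $N$, by Lemma \ref{lem:slater}. A pair within the determinant has exchange expectation $-1$. A pair sharing an orbital has expectation $1$, and such pairs form a fraction $O(1/\log N)$ of all pairs. Every other pair has expectation zero. Hence $s\to-\gamma^2$, and $\gamma$ can be taken arbitrarily close to $\theta/\tau$.
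\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

For low-energy fermions in the unit cube of dimension $d\ge2$, separating the particles costs $N^{o(N)}$ terms, while separating the coordinates of each particle as well costs $N^{\Theta(N)}$. The superexponential lower bound holds for every fixed relative error below one, and it extends to interacting atoms and bulk matter. Under a kinetic energy bound, it cannot be avoided by imposing antisymmetry through a penalty. For $0<\theta<1/d$, Theorem \ref{the:law} gives the exact exponent of the energy that can be reached with $N^{\theta N}$ terms.

The results have three limitations. First, they are asymptotic in $N$, so they do not explain the training costs reported for three electrons. Second, they count the terms of \eqref{eq:tnn}. They do not bound the number of determinants in an explicitly antisymmetrized TNN such as that of \cite{Wu}. Indeed, a single determinant of separable orbitals is a ground state of the kinetic energy in the cube, so Theorem \ref{the:every} gives a superexponential separation between the two ans\"atze. Third, for $d=3$ the relation between rank and energy is determined only for $\theta<1/3$. For low-energy states in the cube we have placed the exponent between $1/3$ and $2/3$, and its exact value remains open.

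\appendix
\section{Rank of the Determinant Tensor}\label{app:det}

\begin{proof}[Proof of Lemma \ref{lem:det}]
We write the determinant as its square times its reciprocal and expand the two factors separately. First let $n=b^L$ with integers $b\ge2$ and $L\ge1$. Let $V$ be the space of polynomials on $\C^L$ of degree less than $b$ in each variable. Let $w_1,\dots,w_n$ be the points of $\{0,\dots,b-1\}^L$, and let $\phi_1,\dots,\phi_n$ be the Lagrange basis of $V$, so that $\phi_j(w_i)=\delta_{ij}$. In this basis, $\bE_n$ is the coefficient tensor of
$$\Delta(z_1,\dots,z_n):=\det[\phi_j(z_i)]_{i,j}\in V^{\otimes n}.$$

\emph{The square.} Let $W$ be the space of polynomials of degree less than $2b$ in each variable, so that $\dim W=2^Ln$. The polynomial $\Delta^2$ is a symmetric tensor in $W^{\otimes n}$. The symmetric tensors are spanned by the tensors $g^{\otimes n}$, $g\in W$. Hence $\Delta^2$ is a sum of at most
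$$\binom{2^Ln+n-1}n\le\big(e(2^L+1)\big)^n$$
simple tensors.

\emph{The reciprocal.} Put $t=Lb$. Let $\mathfrak m_i$ be the ideal of polynomials vanishing at $w_i$, and let $O_i:=\C[z]/\mathfrak m_i^t$. Elements of $V$ have total degree less than $t$, so the map $V\to O_i$ is injective. We work in the commutative algebra $O:=O_1\otimes\dots\otimes O_n$. There $\Delta=\det(1-X)$, where the entries $X_{ij}:=\delta_{ij}-\phi_j(z_i)\in\mathfrak m_i$ are nilpotent. MacMahon's master theorem \cite{Mac} is the identity of formal power series
$$\frac1{\det(1-X)}=\sum_{k_1,\dots,k_n\ge0}[y_1^{k_1}\cdots y_n^{k_n}]\prod_{i=1}^n\Big(\sum_jX_{ij}y_j\Big)^{k_i},$$
where the bracket extracts a coefficient. In $O$, the terms with some $k_i\ge t$ vanish. Thus $\Delta^{-1}$ is the constant term in $y$ of $h_1(y)\otimes\dots\otimes h_n(y)$, where
$$h_i(y):=\sum_{k=0}^{t-1}\Big(\sum_jX_{ij}\frac{y_j}{y_i}\Big)^k.$$
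Every Laurent monomial $y^\alpha$ in this product satisfies $\alpha_i>-t$ for all $i$ and $\sum_i\alpha_i=0$. If all $\alpha_i$ are divisible by $t$, they are nonnegative and therefore zero. The constant term consequently equals the average over all $y$ whose coordinates are $t$-th roots of unity. This expresses $\Delta^{-1}$ as a sum of $t^n$ simple tensors in $O$.

\emph{The product.} A product of simple tensors in $O$ is simple. Hence $\Delta=\Delta^2\Delta^{-1}$ is a sum of at most $(e(2^L+1)Lb)^n$ simple tensors in $O$. Applying a linear left inverse of $V\to O_i$ in each factor shows that the CP rank of $\bE_n$ obeys the same bound.

Now let $n\ge2$ be arbitrary; the case $n=1$ is trivial. Take $L=\lceil\sqrt{\log_2n}\rceil$, $b=\lceil n^{1/L}\rceil$, and $n'=b^L\ge n$. Then $2^{L-2}\le n^{1/L}\le2^L$. It follows that $b\le2^L$ and
$$n'\le n\,(1+2^{2-L})^L\le n\exp(L2^{2-L})\le e^2n.$$
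The tensor $\bE_n$ is obtained from $\bE_{n'}$ by fixing the last $n'-n$ indices to be $n+1,\dots,n'$ and restricting the others to $[n]$. Its CP rank is therefore at most $(e(2^L+1)L2^L)^{e^2n}=2^{O(nL)}$.
\end{proof}

\end{document}
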